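# Conditions for the BFGS Update to Learn the Newton Direction from the Steps of Other Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that combine gradient and quasi-Newton steps update the BFGS matrix along steps that this matrix did not choose. We ask whether the BFGS direction still approaches the Newton direction in relative error. Let arbitrary Wolfe–Powell steps converge to a minimizer near which the Hessian is positive definite and Lipschitz continuous. The answer is positive if the path has finite length or the errors are square summable. For a $C^\infty$ objective, it is positive for all such sequences if and only if the dimension is at most two or the level sets near the minimizer are homothetic ellipsoids. As an application, we consider the combined algorithm of Taheri, Mammadov and Seifollahi, with a modified acceptance test and an angle parameter below the Kantorovich bound. Whenever it converges to such a minimizer, it does so Q-superlinearly. For strictly convex quadratics, we bound the number of consecutive rejected steps. The bound is quadratic in the error of the initial inverse matrix, and this dependence is attained.

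**Keywords:** Unconstrained optimization; BFGS update; Gradient method; Newton direction; Superlinear convergence

**AMS Subject Classifications:** 90C53; 65K05; 90C30

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a twice continuously differentiable function $f$ with gradient $g$ and Hessian $H$.

One way to globalize a Newton-type method for (1) is to mix its direction with the anti-gradient. Shi [12] and di Serafino et al. [5] perform a line search along such a mixture. In the first version of their Algorithm CGQN, Taheri, Mammadov and Seifollahi [14] search along the anti-gradient only. They average the resulting step with the unit BFGS step, and fall back on the gradient step if the average is unsatisfactory. The BFGS matrix $B_k$ is updated along the step $s_k$ actually taken.

The superlinear convergence theorem for CGQN in [14] assumes that the combined step is eventually always accepted. While it is being rejected, however, the matrix sees only gradient steps. This raises a question about the update itself: *does BFGS learn the Newton direction from steps chosen by another method?*

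The classical theory does not settle this. Dennis and Moré [4] and Byrd and Nocedal [2] showed that, if the Hessian is positive definite and Lipschitz near a minimizer $x^*$ and $\sum\|x_k-x^*\|<\infty$, then

$$\|(B_k-H(x^*))s_k\|/\|s_k\|\to0, \tag{2}$$

however the steps are generated. This is accuracy along $s_k$, which need not be parallel to $B_k^{-1}g_k$. The method of Stella et al. [13] also averages a safe step with a quasi-Newton step, and its superlinear convergence theorem assumes the analogue of (2) along the quasi-Newton directions. Convergence of the whole matrix is known for the rank-one update with uniformly independent steps [3], and for random or greedy update directions [8, 11]. The steps of a descent method need not have these properties.

In this paper, we answer the question for Wolfe–Powell steps converging to such a minimizer, with no angle condition on the steps. The Newton direction is learned if the path has finite length or if $\sum\|x_k-x^*\|^2<\infty$. For $f\in C^\infty$, it is learned along every such sequence exactly when $n\le2$ or the level sets near $x^*$ are homothetic ellipsoids. To our knowledge, these results are new. We apply them to CGQN after modifying its acceptance test, which in its original form eventually rejects every combined step near $x^*$.

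Section 2 contains the notation, and Section 3 describes the algorithm. The positive and negative parts of the answer are proved in Sections 4 and 5. Section 6 treats superlinear convergence, Section 7 gives examples, and Section 8 concludes.

## 2. Preliminaries

The following assumptions hold throughout.

**(AS1)** $g(x^*)=0$, and $G=H(x^*)$ is positive definite, with condition number $\kappa$.

**(AS2)** $H$ is Lipschitz continuous near $x^*$.

Put $f^*=f(x^*)$, and let $D$ be the component of $\{f<f^*+\bar c\}$ containing $x^*$. We take $\bar c>0$ so small that $D$ is bounded and convex, $H$ is Lipschitz on $D$, and $\mu I\preceq H\preceq\Lambda I$ there, with $\mu>0$. On $D$, the quantities

$$r(x)=\sqrt{2(f(x)-f^*)},\qquad \|x-x^*\|,\qquad \|g(x)\|$$

are bounded by constant multiples of one another.

A subscript $k$ denotes evaluation at $x_k$. For sequences converging to $x^*$, we discard initial terms and assume that $x_k\in D\setminus\{x^*\}$ and $s_k=x_{k+1}-x_k\ne0$. With $y_k=g_{k+1}-g_k$, we have $s_k^Ty_k\ge\mu\|s_k\|^2$.

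Fix $\rho\in(0,1/2)$ and $\sigma\in(\rho,1)$. A *Wolfe–Powell step* satisfies

$$g_k^Ts_k<0,\qquad f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k. \tag{3}$$

Following [15], we call a sequence *efficient* if, for some $\beta>0$ and all $k$,

$$f_k-f_{k+1}\ge\beta\,(g_k^Ts_k)^2/\|s_k\|^2. \tag{4}$$

Conditions (3) give $(1-\sigma)|g_k^Ts_k|\le\Lambda\|s_k\|^2$, and hence (4) with $\beta=\rho(1-\sigma)/\Lambda$. Summing (4) gives Zoutendijk's estimate (see [10]) in the form

$$\sum_{i\ge k}\frac{(g_i^Ts_i)^2}{s_i^Ty_i}\le\frac{r_k^2}{2\beta\mu}. \tag{5}$$

Let $B_0$ be any symmetric positive definite matrix. In terms of $A_k=B_k^{-1}$, the BFGS update is

$$A_{k+1}=Q_kA_kQ_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad Q_k=I-\frac{s_ky_k^T}{s_k^Ty_k}. \tag{6}$$

With $\|v\|_G^2=v^TGv$, the relative error of the BFGS direction is

$$q_k=\frac{\|A_kg_k-H_k^{-1}g_k\|_G}{\|H_k^{-1}g_k\|_G}. \tag{7}$$

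If $x_k\to x^*$, then $q_k\to0$ is equivalent to $A_kg_k=G^{-1}g_k+o(r_k)$. It is also equivalent to $x_k-A_kg_k-x^*=o(r_k)$.

When $f$ is $C^\infty$ on $D$, we use the level sets $\Sigma_c=\{x\in D:f(x)=f^*+c\}$, $0<c<\bar c$. A vector $u$ is *tangent* at $x$ if $g(x)^Tu=0$, and $\partial_u$ denotes differentiation along $u$. Each $\Sigma_c$ is a closed convex hypersurface of positive curvature. Hence the level $c$ and the unit normal $N=g/\|g\|$ give a smooth parametrization $x=X(c,N)$ of $D\setminus\{x^*\}$. Since $g^T\partial_cX=1$ and $H\partial_cX$ is parallel to $g$,

$$\partial_cX=\nu,\qquad\text{where}\quad \nu=\frac{H^{-1}g}{g^TH^{-1}g}. \tag{8}$$

Note that $u^TH\nu=0$ for tangent $u$. We shall refer to the following property.

**(E)** For all small $c>0$, the set $\Sigma_c$ is a translate of a positive multiple of the ellipsoid $\{x:x^TGx=1\}$.

Quadratic functions satisfy (E). In general, the centres of the ellipsoids may depend on $c$.

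## 3. The Combined Algorithm

We state CGQN [14, Algorithm 2 with Step 9.1] with zero stopping tolerance and a modified decrease test. The update is skipped when it would not preserve positive definiteness.

**Algorithm 1: CGQN with a relative decrease test**

**Initialization.** Choose $x_0$, $B_0\succ0$, $\eta>0$, $\delta\in(0,1)$, $\vartheta>1$, $0<\omega\le\rho/2$ and $L\ge1/\rho$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Put $d_{1,k}=-g_k$ and $d_{2,k}=-A_kg_k$. Find $\alpha_k>0$ such that $\alpha_kd_{1,k}$ is a Wolfe–Powell step.

**Step 2.** Put $\Delta_0=\|g_0\|$, and $\Delta_k=f_{k-1}-f_k$ for $k>0$. Set $\xi_k=(1+\eta\vartheta^j\Delta_k)^{-1}$, where $j\ge0$ is the least integer for which the angle between $(1-\xi_k)d_{1,k}+\xi_kd_{2,k}$ and $d_{1,k}$ has cosine at least $\delta$.

**Step 3.** Form the combined step

$$\bar s_k=(1-\xi_k)\alpha_kd_{1,k}+\xi_kd_{2,k}. \tag{9}$$

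Accept it as $s_k$ if $\alpha_k\|d_{1,k}\|\le L\|d_{2,k}\|$ and

$$f(x_k+\bar s_k)\le f_k-\omega\alpha_k\|g_k\|^2. \tag{10}$$

Otherwise take $s_k=\alpha_kd_{1,k}$.

**Step 4.** Put $x_{k+1}=x_k+s_k$. Apply (6) if $s_k^Ty_k>0$, and keep the matrix otherwise. Increase $k$ and return to Step 1.

The numerical parameter values in [14] meet these restrictions. The decrease required there is $\omega\|\bar s_k\|$ in place of $\omega\alpha_k\|g_k\|^2$, and some change of this test is necessary. If $x_k\to x^*$, convexity on $D$ gives

$$f_k-f_{k+1}\le\|g_k\|\|s_k\|<\omega\|s_k\|$$

for large $k$. Thus, with the original test and $\omega>0$, no infinite run converging to $x^*$ satisfies the acceptance hypothesis of [14, Theorem 5.1]. The experiments in [14] stop before $\|g_k\|$ reaches $\omega$, so they do not meet this obstruction.

## 4. Convergence to the Newton Direction

In this section and the next, the steps need not come from any particular algorithm. We begin with a criterion in terms of comparison matrices $M_k$. Part 1 of its proof adapts the familiar monotonicity of the BFGS update (compare [7]). The main step is identity (14), which links the update to Zoutendijk's sum.

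**Lemma 4.1:** *Let $x_k\to x^*$ be efficient. Suppose there are symmetric positive definite matrices $M_k\to G^{-1}$ and summable numbers $\zeta_k\ge0$ such that, for all large $k$, all $z\perp s_k$ and $i\in\{k,k+1\}$,*

$$|z^T(M_{k+1}-M_k)z|\le\zeta_k\|z\|^2,\qquad (z^TM_iy_k)^2\le\zeta_k\|z\|^2\|s_k\|^2. \tag{11}$$

*Then $q_k\to0$.*

**Proof:** Fix $\varepsilon\in(0,1/2)$. Every vector has a unique decomposition $w=z+ty_k$ with $z\perp s_k$, and (6) reads

$$w^TA_{k+1}w=z^TA_kz+t^2s_k^Ty_k.$$

For $i\in\{k,k+1\}$ we have $y_k^TM_iy_k=(1+o(1))s_k^Ty_k$. Also, by (11),

$$|2t\,z^TM_iy_k|\le\frac{\varepsilon}{2}t^2s_k^Ty_k+\frac{2\zeta_k}{\varepsilon\mu}\|z\|^2.$$

Hence, for large $k$,

$$(1-\tau_k)z^TM_kz+(1-\varepsilon)t^2s_k^Ty_k\le w^TM_iw\le(1+\tau_k)z^TM_kz+(1+\varepsilon)t^2s_k^Ty_k, \tag{12}$$

where $\tau_k=C\zeta_k/\varepsilon$ for a constant $C$. Choose $j$ such that (12) holds for $k\ge j$ and $\sum_{k\ge j}\tau_k\le\varepsilon$.

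**1.** Let $\tilde A_k$, $k\ge j$, solve (6) with $\tilde A_j=M_j$. Suppose that $m_-M_k\preceq\tilde A_k\preceq m_+M_k$, where $0<m_-\le(1+\varepsilon)^{-1}$ and $m_+\ge(1-\varepsilon)^{-1}$. Then (12) gives

$$w^T\tilde A_{k+1}w\le m_+\big[z^TM_kz+(1-\varepsilon)t^2s_k^Ty_k\big]\le\frac{m_+}{1-\tau_k}w^TM_{k+1}w.$$

In the same way, $\tilde A_{k+1}\succeq m_-(1+\tau_k)^{-1}M_{k+1}$. By induction,

$$e^{-2\varepsilon}M_k\preceq\tilde A_k\preceq(1-\varepsilon)^{-2}M_k,\qquad k\ge j. \tag{13}$$

**2.** Take any vector $v_j$ and put $v_{k+1}=Q_kv_k$. Then $y_k^Tv_{k+1}=0$, and $z^Tv_{k+1}=z^Tv_k$ for $z\perp s_k$. Define

$$W_k=v_k^TM_k^{-1}v_k=\max_w\,(2w^Tv_k-w^TM_kw),\qquad b_k^2=\frac{(y_k^Tv_k)^2}{s_k^Ty_k}.$$

Let $W_k'$ be the same maximum restricted to $w\perp s_k$. Using (12) and maximizing separately over $z$ and $t$, we get

$$W_k\ge\frac{W_k'}{1+\tau_k}+\frac{b_k^2}{1+\varepsilon},\qquad W_{k+1}\le\frac{W_k'}{1-\tau_k}.$$

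Therefore $W_{k+1}\le\frac{1+\tau_k}{1-\tau_k}W_k-\frac12b_k^2$. It follows that $v_k$ is bounded and $\sum b_k^2<\infty$.

**3.** Since $y_k^Tv_{k+1}=0$,

$$g_{k+1}^Tv_{k+1}=g_k^Tv_{k+1}=g_k^Tv_k-\frac{(g_k^Ts_k)(y_k^Tv_k)}{s_k^Ty_k}.$$

As $g_k^Tv_k\to0$, summation gives

$$g_k^Tv_k=\sum_{i\ge k}\frac{(g_i^Ts_i)(y_i^Tv_i)}{s_i^Ty_i}. \tag{14}$$

By the Cauchy–Schwarz inequality and (5),

$$|g_k^Tv_k|\le\frac{r_k}{\sqrt{2\beta\mu}}\Big(\sum_{i\ge k}b_i^2\Big)^{1/2}=o(r_k).$$

Let $\Pi_k=Q_{k-1}\cdots Q_j$. Letting $v_j$ run through a basis, we see that $\Pi_k$ is bounded and $\Pi_k^Tg_k=o(r_k)$. Since (6) is affine in $A_k$,

$$A_kg_k=\tilde A_kg_k+\Pi_k(A_j-M_j)\Pi_k^Tg_k=\tilde A_kg_k+o(r_k).$$

Now (13) yields $\limsup q_k=O(\varepsilon)$, and $\varepsilon$ was arbitrary. □

**Theorem 4.2:** *Let $x_k\to x^*$ be an efficient sequence, for instance one whose steps satisfy (3). Then $q_k\to0$ for every $B_0\succ0$ in each of the following cases:*

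*(a) $\sum\|s_k\|<\infty$;*

*(b) $\sum\|x_k-x^*\|^2<\infty$;*

*(c) $f$ is $C^\infty$ near $x^*$ and $n\le2$;*

*(d) $f$ is $C^\infty$ near $x^*$ and satisfies (E).*

**Proof:** We verify (11).

In case (a), take $M_k=H_k^{-1}$. Then $M_{k+1}-M_k=O(\|s_k\|)$ and $M_iy_k=s_k+O(\|s_k\|^2)$, so we may take $\zeta_k=O(\|s_k\|)$. In case (b), take $M_k=G^{-1}$. Then $M_iy_k=s_k+O(r_k\|s_k\|)$, so we may take $\zeta_k=O(r_k^2)$.

In cases (c) and (d), we construct a smooth symmetric matrix field $M$ on a punctured neighbourhood of $x^*$ such that

$$M=G^{-1}+O(r),\qquad \nabla M=O(1),\qquad \nabla^2M=O(1/r), \tag{15}$$

and such that, for every nonzero tangent vector $u$ and every $z\perp u$,

$$z^T(\partial_uM)z=0,\qquad z^TMHu=0. \tag{16}$$

By Taylor's theorem and the quotient rule, (15) holds whenever $M-G^{-1}$ is a quotient of functions smooth near $x^*$, with denominator comparable to $r^p$ and numerator $O(r^{p+1})$.

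**Construction in case (c).** Put

$$M=\frac{r^2}{g^TH^{-1}g}\,H^{-1}.$$

Since $g^TH^{-1}g=r^2+O(r^3)$, we get (15) with $p=2$. Clearly $MHu$ is parallel to $u$. Differentiating $g^TMg=r^2$ along a tangent vector $u$ gives $g^T(\partial_uM)g=0$. For $n=2$, every $z\perp u$ is a multiple of $g$, so (16) follows. For $n=1$, condition (16) is empty.

**Construction in case (d).** The hypotheses, the update and $q_k$ are invariant under linear changes of variables, so assume $G=I$. The level sets are then spheres: $X(c,N)=a(c)+R(c)N$ with smooth $a$ and $R$. Put

$$M=I-NN^T+r^2\nu\nu^T.$$

Write $M-I$ over the denominator $\|g\|^2(g^TH^{-1}g)^2$. The terms of degree six in the numerator cancel, so (15) holds with $p=6$.

By (8), $\nu=a'(c)+R'(c)N$. For tangent $u$, both $\partial_uN=u/R$ and $\partial_u\nu$ are parallel to $u$, and $\partial_ur=0$. This gives the first identity in (16). The second follows from

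$$MHu=(I-NN^T)Hu=\|g\|\,\partial_uN.$$

**Verification of (11).** Put $M_k=M(x_k)$, and let $\theta_k$ be the angle between $s_k$ and $-g_k$. Strong convexity gives $0\ge f_{k+1}-f_k\ge g_k^Ts_k+\frac\mu2\|s_k\|^2$. Together with (4), this yields

$$\|s_k\|=O(r_k\cos\theta_k),\qquad r_k\cos^2\theta_k=O(r_k-r_{k+1}). \tag{17}$$

It therefore suffices to prove (11) with $\zeta_k=O(r_k\cos^2\theta_k)$.

Suppose first that $\cos\theta_k>1/2$ or $\|s_k\|>\|x_k-x^*\|/2$. By (17), $\cos\theta_k$ is then bounded below by a positive constant. The claim follows from $M_{k+1}-M_k=O(r_k)$ and $M_iy_k=s_k+O(r_k\|s_k\|)$.

Otherwise, let $u$ be the normalized projection of $s_k$ onto $g_k^\perp$. For a unit vector $z\perp s_k$, put $z'=z-(u^Tz)u$. Then

$$s_k/\|s_k\|=u+O(\cos\theta_k),\qquad z=z'+O(\cos\theta_k).$$

Taylor's formula, (15), and (16) applied to $u$ and $z'$ give

$$z^T(M_{k+1}-M_k)z=O\big(\|s_k\|\cos\theta_k+\|s_k\|^2/r_k\big)=O(r_k\cos^2\theta_k).$$

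Moreover, $M_kH_k-I=O(r_k)$ and $z'^T(M_kH_k-I)u=0$. Hence

$$z^TM_iy_k=z^T(M_kH_k-I)s_k+O(\|s_k\|^2)=O(r_k\|s_k\|\cos\theta_k).$$

This proves (11), and Lemma 4.1 applies. □

## 5. Failure of Convergence

We now show that cases (c) and (d) contain all smooth functions for which no restriction on the path is needed. Throughout this section, $n\ge3$ and $f$ is $C^\infty$ on $D$. We normalize $x^*=0$ and $f^*=0$.

Call a level $c$ *umbilic* if $\partial_u\nu$ is a multiple of $u$ for every tangent vector $u$ at every point of $\Sigma_c$. The non-umbilic levels form an open set. The first lemma follows the classical argument for surfaces consisting of umbilical points [6].

**Lemma 5.1:** *If all sufficiently small levels are umbilic, then (E) holds.*

**Proof:** On each tangent space, the linear map $u\mapsto\partial_u\nu$ is multiplication by a scalar $\lambda$. In local coordinates on the sphere of normals, this reads $\partial_i\nu=\lambda\,\partial_iX$. Equality of mixed derivatives gives $\partial_j\lambda\,\partial_iX=\partial_i\lambda\,\partial_jX$. Since $n-1\ge2$, the function $\lambda$ depends only on $c$.

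By (8), $\partial_c\partial_iX=\lambda(c)\,\partial_iX$. Integrating in $c$, we see that all small level sets are translates of positive multiples of one fixed set. As $c\to0$, the sets $\Sigma_c/\sqrt{2c}$ converge in Hausdorff distance to $\{x:x^TGx=1\}$. This identifies their common shape. □

An *exact step* from $x$ is a move to a point $x_+\in D\setminus\{0,x\}$ with $g(x_+)^Ts=0$, where $s=x_+-x$. With $y=g(x_+)-g(x)$, we let this step carry a vector $v$ to

$$v_+=v-\frac{y^Tv}{s^Ty}\,s.$$

For $\ell(x,v)=g(x)^Tv$, we then have

$$\ell(x_+,v_+)=\ell(x,v)+y^Tv,\qquad y^Tv_+=0. \tag{18}$$

**Lemma 5.2:** *Let $0<c_1<c_2<\bar c$, and let all levels in $[c_1,c_2]$ be non-umbilic. Suppose $f(\hat x)=c_2$ and $\ell(\hat x,\hat v)>0$. Then $\ell$ is unbounded above on the pairs $(x,v)$ with $f(x)>c_1$ that can be reached from $(\hat x,\hat v)$ by finitely many exact steps.*

**Proof: 1.** We first construct short exact steps. For a small vector $w$, consider

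$$\psi(\lambda)=g(\lambda(x+w))^T\big(\lambda(x+w)-x\big).$$

We have $\psi(1)=g(x)^Tw+O(\|w\|^2)$. As $(\lambda,w)\to(1,0)$, the derivative $\psi'(\lambda)$ tends to $g(x)^Tx>0$. Thus $\psi$ has a root with

$$\lambda-1=O\big(|g(x)^Tw|+\|w\|^2\big), \tag{19}$$

uniformly for $x$ in compact subsets of $D\setminus\{0\}$. The move to $\lambda(x+w)$ is an exact step whenever it is nonzero.

**2.** Suppose that $\ell\le\bar\ell$ on the pairs in the statement. Let $\mathcal S$ consist of the pairs with $f>c_1$ in the closure of the reachable set. Then $\ell\le\bar\ell$ on $\mathcal S$. An exact step from $\mathcal S$ that ends in $\{f>c_1\}$ stays in $\mathcal S$, because exact line search along a fixed direction depends continuously on its starting point.

Put

$$\Phi=\ell+\frac{2\bar\ell}{c_2-c_1}\,f,\qquad \mathcal S_0=\{(x,v)\in\mathcal S:\Phi(x,v)\ge\Phi(\hat x,\hat v)\}.$$

On $\mathcal S_0$ we have $\ell(\hat x,\hat v)\le\ell\le\bar\ell$ and $(c_1+c_2)/2\le f\le c_2$. In particular, $\mathcal S_0$ is closed.

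For $(x,v)\in\mathcal S_0$, write $v=\ell\nu+v_T$, where $v_T$ is tangent. If $v_T\ne0$, apply Part 1 with $w=hv_T/\|v_T\|$ and small $h>0$. Then $s=w+O(h^2)$ and $y=Hw+O(h^2)$. Since $w^TH\nu=0$, (18) gives

$$\ell(x_+,v_+)\ge\ell(x,v)+\mu h\|v_T\|-Ch^2(1+\|v_T\|),\qquad f(x_+)\ge f(x)-Ch^2, \tag{20}$$

with $C$ uniform on $\mathcal S_0$. Fixing a small $h$ and using $\ell\le\bar\ell$, we find that $v_T$ is bounded on $\mathcal S_0$. Hence $\mathcal S_0$ is compact, and $\Phi$ attains its maximum over $\mathcal S$. Letting $h\to0$ in (20) shows that every maximizer satisfies $v=\ell\,\nu(x)$.

**3.** Let $(x_0,v_0)$ be a maximizer, and put $\ell_0=\ell(x_0,v_0)>0$. Let $\Gamma:[0,1]\to\Sigma_{f(x_0)}$ be a smooth regular curve starting at $x_0$. We follow it by exact steps through points $x_j=\lambda_j\Gamma(jh)$, $0\le j\le1/h$, with $\lambda_0=1$.

To do so, apply Part 1 at $x_j$ with $w=\lambda_j[\Gamma((j+1)h)-\Gamma(jh)]$. Since $g(\Gamma)^T\dot\Gamma=0$, estimate (19) gives

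$$|\lambda_{j+1}-\lambda_j|\le C\big(h^2+h|\lambda_j-1|\big).$$

For small $h$, the discrete Gronwall inequality shows that all these points are defined, with $\lambda_j=1+O(h)$ and $\lambda_{j+1}-\lambda_j=O(h^2)$. Consequently,

$$s_j=h\dot\Gamma(jh)+O(h^2),\qquad y_j=hH(\Gamma(jh))\dot\Gamma(jh)+O(h^2).$$

Let $v_j$ be the carried vectors. We have $y_0^Tv_0=O(h^2)$, because $v_0=\ell_0\nu(x_0)$. For $j\ge1$, (18) gives

$$y_j^Tv_j=(y_j-y_{j-1})^Tv_j=O(h^2\|v_j\|).$$

Thus $v_{j+1}-v_j$ is a multiple of $s_j$ with coefficient $O(\|v_j\|)$. It follows that the $v_j$ are bounded uniformly in $h$, and that $\ell(x_j,v_j)=\ell_0+O(h)$.

Fix $t$ and put $j=\lfloor t/h\rfloor$. Every limit point of $(x_j,v_j)$ as $h\to0$ lies in $\mathcal S$ and has the same values of $f$ and $\ell$ as $(x_0,v_0)$. It is therefore a maximizer, so $v_j\to\ell_0\nu(\Gamma(t))$.

Now let $z\perp\dot\Gamma(t)$. Summing $z^T(v_{i+1}-v_i)$ between the times $t$ and $t'$, and letting $h\to0$, gives

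$$z^T\big[\nu(\Gamma(t'))-\nu(\Gamma(t))\big]=O\big((t'-t)^2\big).$$

Hence $\partial_{\dot\Gamma}\nu$ is a multiple of $\dot\Gamma$. Every tangent direction at every point of the connected hypersurface $\Sigma_{f(x_0)}$ occurs on such a curve. So the level $f(x_0)$ is umbilic, a contradiction. □

**Theorem 5.3:** *Let $n\ge3$, let $f$ be $C^\infty$ near $x^*$, and suppose that (E) fails. For every $x_0\ne x^*$ sufficiently close to $x^*$ and every $B_0\succ0$, there is a sequence of exact steps satisfying (3) such that $x_k\to x^*$ and $\limsup q_k=\infty$.*

**Proof:** Shrink $D$ so that $(1-\varepsilon)G\preceq H\preceq(1+\varepsilon)G$ on it, where $(1-\varepsilon)/(1+\varepsilon)\ge2\rho$. An exact step then satisfies

$$f(x)-f(x_+)\ge\tfrac{1-\varepsilon}{2}s^TGs\ge\rho\,s^Ty=-\rho\,g(x)^Ts>0,$$

so (3) holds. By Lemma 5.1, there are disjoint intervals $[c_1^m,c_2^m]$, $m\ge1$, of non-umbilic levels, lying below $f_0$ and decreasing to zero.

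At stage $m$, first take an exact step to the level $c_2^m$. This is possible because the minimum of $f$ on a line through the current point $x$, within $D$, varies continuously from $0$ to $f(x)$ as the line turns.

Next choose $v$ with $g^Tv>0$ and $vv^T\preceq A$, where $A$ is the current inverse matrix. By (6), the inequality $vv^T\preceq A$ persists when $v$ is carried and $A$ is updated. Since $g$ is bounded on $D$, Lemma 5.2 provides finitely many exact steps leading to a point with $f>c_1^m$ and

$$\frac{\|Ag\|}{\|g\|}\ge\frac{g^TAg}{\|g\|^2}\ge\frac{(g^Tv)^2}{\|g\|^2}\ge m.$$

Concatenating the stages proves the theorem. □

Theorems 4.2 and 5.3 together give the classification.

**Corollary 5.4:** *Let $f$ be $C^\infty$ near a point $x^*$ satisfying AS1, and let $B_0\succ0$. Then $q_k\to0$ along every Wolfe–Powell sequence converging to $x^*$ if and only if $n\le2$ or (E) holds.*

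For example, $\frac12\|x\|^2+x_1^4$, where $x_1$ is the first coordinate, has this property on $\mathbb R^2$ but not on $\mathbb R^3$.

## 6. Superlinear Convergence

We return to Algorithm 1. The next theorem does not assume acceptance of the combined step, boundedness of $B_k$, or condition (2).

**Theorem 6.1:** *Let Algorithm 1 generate an infinite sequence converging to a point $x^*$ satisfying AS1–AS2. Then $q_k\to0$, and the combined step is accepted for all large $k$. If $\delta<2\sqrt\kappa/(1+\kappa)$, the convergence is Q-superlinear.*

**Proof:** Both outcomes of Step 3 satisfy

$$f_k-f_{k+1}\ge\omega\alpha_k\|g_k\|^2. \tag{21}$$

Since $f_k-f^*=O(\|g_k\|^2)$, the numbers $\alpha_k$ are bounded. Hence $x_k-\alpha_kg_k\in D$ for large $k$, and (3) gives $\alpha_k\ge(1-\sigma)/\Lambda$. By (21), the tail of the sequence is efficient and $r_k$ decreases geometrically. Theorem 4.2(b) gives $q_k\to0$.

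For large $k$, we therefore have $x_k+d_{2,k}\in D$ and

$$f_k-f(x_k+d_{2,k})\ge r_k^2/4,\qquad -g_k^Td_{2,k}\ge r_k^2/2. \tag{22}$$

These inequalities force acceptance. Indeed, (3) gives $\rho\alpha_k\|g_k\|^2\le r_k^2/2$. The second inequality in (22) then yields $\alpha_k\|g_k\|\le\|d_{2,k}\|/\rho\le L\|d_{2,k}\|$. By the first, the step $d_{2,k}$ decreases $f$ by at least $\omega\alpha_k\|g_k\|^2$. So does $\alpha_kd_{1,k}$, and (10) follows by convexity.

Finally, the Kantorovich inequality states that

$$v^TGv\ge\frac{2\sqrt\kappa}{1+\kappa}\|v\|\|Gv\|\quad\text{for all }v.$$

Since $\Delta_k\to0$, the first direction tested in Step 2 is $-G^{-1}g_k+o(r_k)$. Under the condition on $\delta$, it passes the test for large $k$. Thus $\xi_k\to1$ and $s_k=-G^{-1}g_k+o(r_k)$, so $x_{k+1}-x^*=o(r_k)$. □

If $f$ is uniformly convex on $\mathbb R^n$, the convergence assumption holds for every infinite run. In that case $g$ is Lipschitz on the initial level set, so $\alpha_k$ is bounded away from zero and (21) gives $g_k\to0$.

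For quadratics, the wait for acceptance can be bounded explicitly. Let $\|\cdot\|_F$ be the Frobenius norm, and put

$$E_k=G^{1/2}A_kG^{1/2}-I,\qquad c_0=\min\{1-\sigma^2,\ 4\rho(1-\rho)\}.$$

**Theorem 6.2:** *Let $f$ be a strictly convex quadratic. For any Wolfe–Powell steps $s_0,\dots,s_{K-1}$ with $x_K\ne x^*$,*

$$\sum_{k=1}^K\Big(1-\frac{r_k}{r_{k-1}}\Big)q_k^2\le\frac3{c_0}\|E_0\|_F^2. \tag{23}$$

*If all these steps are along the anti-gradient, then*

$$\sum_{k=1}^Kq_k^2\le\frac{6\kappa}{c_0^2}\|E_0\|_F^2. \tag{24}$$

*Algorithm 1 applied to $f$ rejects at most $1+24\kappa c_0^{-2}\|E_0\|_F^2$ combined steps in succession.*

**Proof:** Put

$$p_k=G^{1/2}(x_k-x^*),\qquad u_k=G^{1/2}s_k/\|s_k\|_G,\qquad P_k=I-u_ku_k^T.$$

Then $\|p_k\|=r_k$ and $q_k=\|E_kp_k\|/r_k$. The update takes its well-known projection form (see, for example, [8])

$$E_{k+1}=P_kE_kP_k. \tag{25}$$

Hence $\epsilon_k=\|E_ku_k\|$ satisfies $\epsilon_k^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2$.

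Let $a_k=u_k^Tp_k$ and $\lambda_k=r_{k+1}/r_k$. Conditions (3) say that $s_k$ is $t$ times the exact step along its direction, with $1-\sigma\le t\le2(1-\rho)$. Therefore

$$c_0a_k^2\le t(2-t)a_k^2=r_k^2-r_{k+1}^2\le2(1-\lambda_k)r_k^2. \tag{26}$$

Since $P_kp_{k+1}=P_kp_k$, we have

$$P_kE_kp_k=E_{k+1}p_{k+1}+a_kP_kE_ku_k,\qquad |u_k^TE_kp_k|\le\epsilon_kr_k.$$

By (26) and the Cauchy–Schwarz inequality,

$$q_k^2\le\Big(\lambda_kq_{k+1}+\epsilon_k\sqrt{2(1-\lambda_k)/c_0}\Big)^2+\epsilon_k^2\le\lambda_kq_{k+1}^2+\frac3{c_0}\epsilon_k^2.$$

Summation gives

$$\sum_{k=0}^{K-1}(1-\lambda_k)q_{k+1}^2\le q_K^2+\frac3{c_0}\big(\|E_0\|_F^2-\|E_K\|_F^2\big).$$

Since $q_K\le\|E_K\|_F$, this proves (23).

For a gradient step, $a_k^2=\|g_k\|^4/(g_k^TGg_k)\ge r_k^2/\kappa$. Then (26) gives $1-\lambda_k\ge c_0/(2\kappa)$, and (24) follows.

Finally, on a quadratic, $q_k\le1/2$ implies (22) and hence acceptance. Apply (24) from the first index of a run of rejections, noting that $\|E_k\|_F\le\|E_0\|_F$ by (25). This gives the last assertion. □

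## 7. Examples

The first two examples concern the sharpness of Theorem 6.2. Let $f(x)=\frac12x^TGx$ with $G=m\operatorname{diag}(1,\kappa)$, $m>0$ and $\kappa>1$. Take gradient steps with $\alpha_k=2/(m(1+\kappa))$. For an initial angle $\psi\in(0,\pi/2)$,

$$p_k=r_k\big(\cos\psi,(-1)^k\sin\psi\big),\qquad u_k=-\big(\cos\phi,(-1)^k\sin\phi\big),$$

where $\tan\phi=\kappa\tan\psi$. The projectors $P_k$ have rank one. Hence (25) gives $E_k=e_kP_{k-1}$ for $k\ge1$, with scalars satisfying $e_{k+1}=e_k\cos^2 2\phi$. Thus

$$q_k=|e_1|\,(\cos2\phi)^{2(k-1)}\sin(\phi+\psi),\qquad k\ge1. \tag{27}$$

**Example 7.1:** Take $\tan\psi=\kappa^{-1/2}$ and $E_0=e_1P_0$ with $e_1>0$. The steps are exact, $\phi+\psi=\pi/2$, and $|\cos2\phi|=(\kappa-1)/(\kappa+1)$. By (27),

$$\sum_{k\ge1}q_k^2=\frac{e_1^2}{1-\cos^42\phi}\ge\frac\kappa8\|E_0\|_F^2.$$

So (24) is sharp up to a factor depending only on $\rho$ and $\sigma$.

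**Example 7.2:** Let $\sigma\ge1/3$ and $\delta\le1/12$, which covers the values used in [14]. Take $\kappa=2$, $B_0=I$ and $\psi=1/m$, with $m$ large. Scale $x_0$ so that $\eta\max\{\|g_0\|,f_0\}\le1$. The gradient steps above lie between $2/3$ of the exact step and the exact step, so they satisfy (3).

Here $e_1\sim2m$, $\phi\sim2/m$ and $\phi\le2/m$. Hence $q_1\to6$ as $m\to\infty$. For $1\le k\le m^2/48$, we have

$$(\cos2\phi)^{2(k-1)}\ge1-16k/m^2\ge2/3.$$

Thus $3<q_k<7$ in this range. Also $q_0\ge m-1>3$.

For $k=0$ the two directions of Algorithm 1 coincide. For the other indices in the range, $E_k\succeq0$ gives

$$-g_k^Td_{2,k}\ge r_k^2,\qquad \|g_k\|\|d_{2,k}\|\le\sqrt2(1+q_k)r_k^2<12r_k^2.$$

So Step 2 ends with $j=0$, and $\xi_k\ge1/2$. Consequently,

$$\|x_k+\bar s_k\|_G\ge\big(\xi_kq_k-(1-\xi_k)\big)r_k>r_k,$$

and the combined step increases $f$. By induction, the algorithm takes gradient steps for all $k\le m^2/48$, under either decrease test.

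Since $\|E_0\|_F^2<5m^2$, the quadratic dependence in the rejection bound is attained. By contrast, for ordinary BFGS with Wolfe–Powell line search on this problem, the unit step violates (3) at only $O(\ln m)$ iterations [9, Lemmas 6.2 and 6.3].

**Example 7.3:** The efficiency assumption in Theorem 4.2 cannot be replaced by the Armijo and angle conditions. Let $f(x)=|x|^2/2$ on $\mathbb C=\mathbb R^2$, let $B_0=I/2$ and $x_0=1$, and put

$$s_k=-(1+\mathrm i)h_kx_k,\qquad h_k=\tfrac13(k+1)^{-2/3}.$$

Each step makes the angle $\pi/4$ with $-g_k$ and is $2h_k$ times the exact step. It therefore satisfies the first two conditions in (3). Also $|x_{k+1}|^2\le(1-h_k)|x_k|^2$, so $\sum|x_k|<\infty$ and (2) holds.

Again $E_k=e_kP_{k-1}$, with $e_1=1$. Each update multiplies $e_k$ by the squared cosine of the angle between consecutive steps. These angles are acute and $O(h_k)$, and $\sum h_k^2<\infty$. Hence $e_k\to e_\infty>0$, and $q_k\to e_\infty/\sqrt2>0$. In particular, the Dennis–Moré condition (2) does not by itself imply that the Newton direction is learned.

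## 8. Conclusion

Under AS1–AS2, the BFGS update learns the Newton direction along any convergent Wolfe–Powell sequence of finite length or with square summable errors, even if its own direction is never used. For $C^\infty$ functions, these restrictions on the path can be dropped exactly when $n\le2$ or the nearby level sets are homothetic ellipsoids.

For CGQN with a relative decrease test, this gives eventual acceptance of the combined step along runs converging to $x^*$. The convergence is Q-superlinear when the angle parameter is below the Kantorovich bound. Example 7.2 shows that a poorly scaled initial matrix can delay the acceptance of unit steps much longer than it does in ordinary BFGS.

## References

[1] N.T. An, *Secant acceleration of DC iterations*, arXiv:2612.00895, (2026).

[2] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26, (1989), pp. 727–739.

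[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Convergence of quasi-Newton matrices generated by the symmetric rank one update*, Math. Program. 50, (1991), pp. 177–195.

[4] J.E. Dennis and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. 28, (1974), pp. 549–560. For a recent BFGS analysis under a square-Dini condition, related to the square summability in Theorem 4.2(b), see [1].

[5] D. di Serafino, G. Toraldo and M. Viola, *Using gradient directions to get global convergence of Newton-type methods*, arXiv:2004.00968, (2020).

[6] M.P. do Carmo, *Differential Geometry of Curves and Surfaces*, Prentice-Hall, 1976.

[7] R. Fletcher, *A new approach to variable metric algorithms*, Comput. J. 13, (1970), pp. 317–322.

[8] R.M. Gower and P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM J. Matrix Anal. Appl. 38, (2017), pp. 1380–1409.

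[9] Q. Jin, R. Jiang and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, arXiv:2404.16731, (2024).

[10] J. Nocedal and S.J. Wright, *Numerical Optimization*, second edition, Springer, 2006.

[11] A. Rodomanov and Yu. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim. 31, (2021), pp. 785–811.

[12] Y. Shi, *Globally convergent algorithms for unconstrained optimization*, Comput. Optim. Appl. 16, (2000), pp. 295–308.

[13] L. Stella, A. Themelis, P. Sopasakis and P. Patrinos, *A simple and efficient algorithm for nonlinear model predictive control*, arXiv:1709.06487, (2017).

[14] S. Taheri, M. Mammadov and S. Seifollahi, *Globally convergent algorithms for solving unconstrained optimization problems*, Optimization, (2013), doi:10.1080/02331934.2012.745529.

[15] W. Warth and J. Werner, *Effiziente Schrittweitenfunktionen bei unrestringierten Optimierungsaufgaben*, Computing 19, (1977), pp. 59–72.
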